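\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Total controllability of wave equations with delay]{Total controllability of impulsive wave equations with finite delay and no smallness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, finite delay, non-instantaneous impulse, geometric control condition, unique continuation}
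\subjclass[2020]{93B05, 93B07, 35L05, 35R10, 35R12}

\begin{abstract}
We study wave equations on a compact connected manifold with the delayed term
$a(x)\int_{[0,\beta]}\big(y(t-r)\,dm_0(r)+y_t(t-r)\,dm_1(r)\big)$.
Here $a$ is real and bounded, and $m_0,m_1$ are finite real measures. Their sizes and signs, and the length $\beta$, are arbitrary. We prove unique continuation for the adjoint equation from any open set observed for all positive times. We deduce exact controllability in every sufficiently large time in two cases. In the first, $m_1=0$ and the underlying wave equation is exactly controllable. In the second, $m_1$ is arbitrary, $a$ and the damping coefficient are smooth, and the control region satisfies the geometric control condition and contains the boundary, if there is one. In both cases we obtain total controllability with non-instantaneous impulses, nonlocal conditions and sublinear nonlinearities in the displacement, provided the intervals between impulses are long enough. An example shows that the time cannot be bounded in terms of the geometry alone, and that the conclusions fail for memory of unbounded length.
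\end{abstract}
\maketitle

\section{Introduction}\label{intro}

An evolution process may be interrupted by an external action that lasts for a whole interval of time. Hern\'andez and O'Regan \cite{HO} modelled such actions by non-instantaneous impulses, and the form used below is that of Fe\v{c}kan and Wang \cite{FW}. For these systems one would like to prescribe the state at the end of every interval of free evolution. This property is called total controllability \cite{CK}.

The evolution may also depend on past states. For wave equations this dependence has a strong effect: a delay in a feedback can destroy stability, as shown by Datko, Lagnese and Polis \cite{DLP} and by Nicaise and Pignotti \cite{NP}. It is natural to ask whether a delay can also destroy controllability.

Kumar, Singh, Arora and Dabas \cite{KSAD} proved total controllability for abstract equations with finite delay, non-instantaneous impulses and a nonlocal condition. They assume that the undelayed linear system is exactly controllable on each subinterval. Their delayed term is bounded, and its Lipschitz constant must satisfy a contraction inequality. Their example is a hyperbolic equation with a point delay. For such equations a real difficulty lies behind the smallness assumption. Finite propagation speed forces a positive control time, and when the delay is shorter than that time it acts while the control is at work. A basic instance is
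\begin{equation}\label{model}
y_{tt}-\Delta y+a(x)\,y(t-\beta)=\mathbf 1_\omega u,
\end{equation}
or the same equation with $y_t(t-\beta)$ in place of $y(t-\beta)$.

When $a=0$, exact controllability follows from the geometric control condition, by Rauch and Taylor \cite{RT} and Bardos, Lebeau and Rauch \cite{BLR}. Compact perturbations without memory are treated by compactness and uniqueness; see Duprez and Olive \cite{DO}. That method uses the invariance of the unobservable states under the evolution. Here it is unavailable, since an adjoint solution starts with zero history and later has a nonzero one. Large memory terms with kernels independent of $x$ were treated by Kim \cite{Kim} and Pandolfi \cite{Pan}. For regular kernels depending on $x$, Loreti, Sforza and Yamamoto \cite{LSY} proved observability under a pseudoconvexity condition, assuming that one of the two initial data vanishes. L\"u, Zhang and Zuazua \cite{LZZ} used moving controls to steer the memory as well. Lower order terms need not be harmless: Liao, L\"u and Zhang \cite{LLZ} recently found time-dependent potentials that destroy observability under the geometric control condition. We know of no result for \eqref{model} under that condition with a general large $a(x)$ and a short delay.

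In this article we remove the smallness assumption for the equation
\begin{equation}\label{lin}
y_{tt}-\Delta y+c\,y_t+q\,y+a\int_{[0,\beta]}\big(y(t-r)\,dm_0(r)+y_t(t-r)\,dm_1(r)\big)=\mathbf 1_\omega u
\end{equation}
on a compact manifold $M$, with Dirichlet conditions on $\partial M$. The functions $a,c,q$ depend on the space variable. The measures allow any combination of discrete and distributed delays with the common real profile $a$. Writing $\varkappa=(y,y_t)$, we also consider the impulsive system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\varkappa'(t)&=A\varkappa(t)+L\varkappa_t+Bu(t)+\big(0,\eta(y)(t)\big),&& t\in(\lambda_j,\theta_{j+1}],\ j=0,\dots,n,\\
\varkappa(t)&=\nu_j\big(t,\varkappa(\theta_j^-)\big),&& t\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
\varkappa(t)&=\phi(t),&& t\in[-\beta,0),\\
\varkappa(0)&=\phi(0)+\nu\big(y,\varkappa(\theta_1),\dots,\varkappa(\theta_{n+1})\big),
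\end{aligned}\right.
\end{equation}
where $0=\lambda_0<\theta_1<\lambda_1<\dots<\lambda_n<\theta_{n+1}=b$. The linear part is the first order form of \eqref{lin}, and $\varkappa_t$ is the history segment. As in \cite{KSAD}, we steer the instantaneous state, not the history.

Our main result is Theorem \ref{exact}. It gives exact controllability of \eqref{lin} in large time when $m_1=0$ and the underlying wave equation is exactly controllable. For $m_1\ne0$ it requires smooth $a,c$ and the geometric control condition, with $\partial M\subset\omega$. Theorem \ref{total} deduces total controllability of \eqref{sys} for sublinear $\eta$ and $\nu$, when the intervals of free evolution are long enough.

The central step is Theorem \ref{uc}, a unique continuation result that needs no geometric condition. The Laplace transform of an unobserved solution is entire, but the available bound for it is doubly exponential. The elliptic Carleman estimate costs only the power $2/3$ of the potential, and $2/3<1$. This leaves enough room for a maximum principle between the curves on which the delayed term does no work. Using such curves goes back to Keldysh's completeness theorem \cite{Kel}, and the conclusion is related to Henry's theorem on small solutions \cite{Hen}. A delayed velocity is not a compact perturbation. We treat it with a discounted version of the Gramian symbol that appears in Dehman and Lebeau \cite{DL}.

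Section \ref{pre} contains the assumptions, the quoted results and the duality formula. The three theorems are proved in Section \ref{main}. Section \ref{integro} treats an integro-differential equation and shows the role of the finite length of the delay. Section \ref{appl} gives an application.

\section{Preliminaries}\label{pre}

Let $M$ be a smooth compact connected Riemannian manifold, possibly with boundary. Put $H=L^2(M)$, with norm $\|\cdot\|$. Put $V=H_0^1(M)$, which is $H^1(M)$ if $\partial M=\emptyset$, with $\|v\|_V^2=\|\nabla v\|^2+\|v\|^2$. The state and control spaces are the real Hilbert spaces $\X=V\times H$ and $\mathbb U=L^2(\omega)$. We complexify them when needed. Define
\[
A(y,v)=(v,\Delta y-qy-cv),\qquad Bu=(0,\mathbf 1_\omega u),
\]
\[
L(y,v)_t=\Big(0,\,-a\int_{[0,\beta]}\big(y(t-r)\,dm_0(r)+v(t-r)\,dm_1(r)\big)\Big).
\]
We write $|m|$ for the total mass of the variation of a measure $m$, and $(m*f)(t)=\int_{[0,t]}f(t-r)\,dm(r)$. Let $J=[0,b]$ and $\mathcal Y=L^2(-\beta,b;H)$. A map $F$ between normed spaces is \emph{sublinear} if for every $\varepsilon>0$ there is $C_\varepsilon$ with $\|F(y)\|\le\varepsilon\|y\|+C_\varepsilon$ for all $y$.

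\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H1)] The functions $a,c,q\in L^\infty(M)$ are real, $m_0,m_1$ are finite real Borel measures on $[0,\beta]$, and $\omega$ is a nonempty open subset of $M$.
\item[(H2)] For some $T_0>0$ one of the following holds.
\begin{enumerate}
\item[(a)] $m_1=0$, and $y_{tt}-\Delta y+cy_t=\mathbf 1_\omega u$ is exactly controllable in $\X$ in time $T_0$.
\item[(b)] $a,c\in C^\infty(M)$, $\partial M\subset\omega$, and $M\setminus\omega$ contains no geodesic segment of length $T_0$.
\end{enumerate}
\item[(H3)] The map $\eta:\mathcal Y\to L^2(J;H)$ is continuous and sublinear. So is $\nu(\cdot,\zeta):\mathcal Y\to\X$ for each $\zeta\in\X^{n+1}$.
\item[(H4)] The history $\phi:[-\beta,0]\to\X$ is bounded and piecewise continuous, and $\nu_j(\cdot,\xi)\in C([\theta_j,\lambda_j];\X)$ for each $\xi\in\X$.
\end{enumerate}
\end{Ass}

On a closed manifold, the geometric part of (H2)(b) is exactly the geometric control condition. By \cite{BLR}, (H2)(a) holds for some $T_0$ if $m_1=0$, $c=0$, geodesics have no contact of infinite order with $\partial M$, and every generalized geodesic of some fixed length meets $\omega$.

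The operator $A$ generates a $C_0$-group. Given a bounded piecewise continuous history, an initial state and a locally integrable source, \eqref{lin} has a unique mild solution, which is continuous in $\X$ from the initial time on. This follows by contraction in the norm $\sup_te^{-\sigma t}\|\varkappa(t)\|_\X$, with $\sigma$ large. The solution depends continuously on the data. It is exponentially bounded if the source is bounded or compactly supported.

\begin{definition}
A piecewise continuous function $\varkappa=(y,v):[-\beta,b]\to\X$ is a \emph{mild solution} of \eqref{sys} if it satisfies the last three relations in \eqref{sys} and, on each $[\lambda_j,\theta_{j+1}]$,
\[
\varkappa(t)=e^{(t-\lambda_j)A}\varkappa(\lambda_j)+\int_{\lambda_j}^te^{(t-\tau)A}\big[L\varkappa_\tau+Bu(\tau)+(0,\eta(y)(\tau))\big]d\tau .
\]
\end{definition}

\begin{definition}
Let $\mathcal R_Tu=(y(T),y_t(T))$, where $y$ solves \eqref{lin} with zero history and zero initial state. Equation \eqref{lin} is \emph{exactly controllable in time $T$} if $\mathcal R_T:L^2(0,T;\mathbb U)\to\X$ is onto. By linearity, every state is then reachable from every history and initial state.
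\end{definition}

\begin{definition}
System \eqref{sys} is \emph{totally controllable on $J$} if for all $\zeta_0,\dots,\zeta_n\in\X$ there are $u\in L^2(J;\mathbb U)$ and a mild solution with $\varkappa(\theta_{j+1})=\zeta_j$ for $j=0,\dots,n$.
\end{definition}

We quote two results. The first is the global elliptic Carleman estimate \cite{FI,LLR}. There are $\rho\in C^\infty(M;\R)$ and $C,\tau_0>0$ such that
\[
\tau^3\|e^{\tau\rho}v\|^2\le C\big(\|e^{\tau\rho}\Delta v\|^2+\tau^3\|e^{\tau\rho}v\|^2_{L^2(\omega)}\big),\qquad v\in H^2(M)\cap V,\quad\tau\ge\tau_0 .
\]
Taking $\tau=\tau_0+C'\|W\|_\infty^{2/3}$ absorbs a potential $W$ and gives the following standard consequence (compare \cite{DZZ}).

\begin{lemma}\label{carl}
There is $C=C(M,\omega)$ such that, for all complex $W\in L^\infty(M)$ and $v\in H^2(M)\cap V$,
\[
\|v\|\le e^{C(1+\|W\|_\infty^{2/3})}\big(\|(-\Delta+W)v\|+\|v\|_{L^2(\omega)}\big).
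\]
\end{lemma}

The second is a form of the Ahlfors--Heins theorem; see \cite[Vol.~II, Section 16.1]{Hor}.

\begin{lemma}\label{AH}
Let $f\not\equiv-\infty$ be subharmonic in $\{\re s<0\}$, with $f(s)\le C_0+C_1|\re s|$. Then there is $\ell\in\R$ such that $f(s)\le C_0+\ell|\re s|$, and $t^{-1}f(ts)\to\ell|\re s|$ in $L^1_{\rm loc}$ as $t\to\infty$.
\end{lemma}

Next we identify the adjoint of $\mathcal R_T$. For $\Phi=(p_0,p_1)\in\X$, let $p$ solve
\begin{equation}\label{adj}
p_{tt}+(1-\Delta)p+cp_t+(q-1)(p-p_0)+a\big(m_0*(p-p_0)+m_1*p_t\big)=0,
\end{equation}
with $(p,p_t)(0)=\Phi$. This is \eqref{lin} with zero history and a bounded source. Put $\mathcal O_T\Phi=p_t|_{(0,T)\times\omega}$. With $\widehat m(s)=\int e^{-sr}dm(r)$, define
\[
z(s)=\widehat m_0(s)+s\,\widehat m_1(s),\qquad W(s)=s^2+cs+q+a\,z(s),\qquad Q(s)=-\Delta+W(s).
\]
Then $z$ and $Q:\C\to\mathcal L(V,V')$ are entire. For large $\re s$, the Laplace transform $\Psi$ of $p_t$ belongs to $V$ and satisfies
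\begin{equation}\label{lap}
Q(s)\Psi(s)=sp_1+(\Delta-1)p_0 .
\end{equation}

\begin{lemma}\label{dual}
For $u\in L^2(0,T;\mathbb U)$ and $\Phi\in\X$,
\[
\big(\mathcal R_Tu,(-p_0,p_1)\big)_\X=\int_0^T\!\!\int_\omega u(t)\,p_t(T-t)\,dx\,dt .
\]
\end{lemma}
\begin{proof}
Extend $u$ by zero. The solution $y$ starting from rest satisfies $Q(s)\widehat y=\mathbf 1_\omega\widehat u$. Since $Q(s)$ is symmetric for the bilinear duality, \eqref{lap} gives
$\langle\widehat y,sp_1+(\Delta-1)p_0\rangle=\langle\mathbf 1_\omega\widehat u,\Psi\rangle$.
These are the Laplace transforms of the two sides of the assertion, regarded as continuous functions of the final time.
\end{proof}

\section{Total Controllability}\label{main}

We prove unique continuation first, then exact controllability of the linear equation, and finally total controllability of \eqref{sys}.

\begin{theorem}\label{uc}
Assume {\rm(H1)}. If a solution of \eqref{adj} satisfies $p_t=0$ on $(0,\infty)\times\omega$, then $\Phi=0$. Consequently $\bigcup_{T>0}\operatorname{Ran}\mathcal R_T$ is dense in $\X$.
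\end{theorem}

\begin{proof}
The last assertion follows from the first and Lemma \ref{dual}, because the ranges increase with $T$. For the first, we may assume $\|\Phi\|_\X\le1$. Put
\[
w(s)=z(s)/s,\qquad R_0=|m_0|+|m_1|,\qquad \sigma_0=2\big(1+\|c\|_\infty+\|q-1\|_\infty+R_0\|a\|_\infty\big).
\]
For $|s|\ge1$ we have
\begin{equation}\label{wbound}
|w(s)|\le R_0\,e^{\beta\max(0,-\re s)} .
\end{equation}

\noindent{\bf Step 1:} \emph{An estimate where $\re w$ is bounded.}
For $v\in V$ put $|v|_s^2=|s|^{-2}\|v\|_V^2+\|v\|^2$. Since the coefficients are real,
\[
\re\frac{\langle Q(s)v,\bar v\rangle}{s}=(\re s)\,|v|_s^2+\int_M\Big(c+(q-1)\re\frac1s+a\re w(s)\Big)|v|^2 .
\]
Let $\mathcal G=\{s:|\re s|\ge\sigma_0,\ |\re w(s)|\le R_0\}$. On $\mathcal G$ the right side has modulus at least $\frac12|\re s|\,|v|_s^2$. In particular $Q(s)$ is injective there. If $v$ solves \eqref{lap}, the left side has modulus at most $|v|_s$. Hence
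\begin{equation}\label{good}
\|v\|\le 2/|\re s|\le1\qquad\text{for }s\in\mathcal G .
\end{equation}
By \eqref{wbound}, $\mathcal G$ contains the half-plane $\re s\ge\sigma_0$.

\smallskip\noindent{\bf Step 2:} \emph{$\Psi$ is entire.}
The operator $Q(s)$ is a compact perturbation of the isomorphism $1-\Delta:V\to V'$, and it is invertible for $\re s\ge\sigma_0$. By the analytic Fredholm theorem, $\Psi$ extends meromorphically to $\C$ with values in $V$. The extension satisfies \eqref{lap} and vanishes on $\omega$. At a pole $s_0$, the leading Laurent coefficient would be a nonzero solution of $Q(s_0)v=0$ vanishing on $\omega$. Lemma \ref{carl} excludes this, so $\Psi$ is entire.

Now $Q(s)(\Psi+p_0)=sp_1+(W(s)-1)p_0\in H$. Thus $\Psi+p_0\in H^2\cap V$, and it equals $p_0$ on $\omega$. For $|s|\ge1$ we have $\|W(s)\|_\infty\le C(|s|^2+|s||w(s)|)$. Lemma \ref{carl} shows that the subharmonic function $U(s)=\log\|\Psi(s)\|$ satisfies
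\begin{equation}\label{apriori}
U(s)\le C\big(|s|^{4/3}+|s|^{2/3}|w(s)|^{2/3}\big),\qquad |s|\ge1 .
\end{equation}

\noindent{\bf Step 3:} \emph{Removing the doubly exponential growth.}
Let $R=1+R_0e^{\beta\sigma_0}$ and $\Sigma=\{i\tau:\tau\in\R,\ |\tau|\ge R\}$. On $\C\setminus\Sigma$ the principal branch defines the positive harmonic function $h(w)=\re\,(R^2+w^2)^{5/12}$. With $c_1=\cos(5\pi/12)>0$,
\begin{equation}\label{hlow}
h(w)\ge c_1|R^2+w^2|^{5/12}\ge c_1\big(|w|^{5/6}-R^{5/6}\big).
\end{equation}
Consider the open set $\mathcal D=\{s:|s|>1,\ w(s)\notin\Sigma\}$, and put $K=\max(0,\max_{|s|\le1}U)$. If $|s|>1$ and $w(s)\in\Sigma$, then $\re s<-\sigma_0$ by \eqref{wbound}, and $\re w(s)=0$. Such an $s$ lies in $\mathcal G$. Therefore
\begin{equation}\label{offD}
U\le K\quad\text{on }\C\setminus\mathcal D .
\end{equation}
Fix $\varepsilon>0$ and define
\[
Y=\max\{U-\varepsilon\,h\circ w-K,\,0\}\ \text{ on }\mathcal D,\qquad Y=0\ \text{ on }\C\setminus\mathcal D .
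\]
By \eqref{offD} and the upper semicontinuity of $U$, the function $U-\varepsilon h\circ w-K$ has nonpositive upper limits on $\partial\mathcal D$. The gluing theorem \cite[Theorem 2.4.5]{Ran} shows that $Y$ is subharmonic on $\C$.

By Young's inequality, $|s|^{2/3}|w|^{2/3}\le\delta|w|^{5/6}+C_\delta|s|^{10/3}$ for every $\delta>0$. With \eqref{apriori} and \eqref{hlow}, this gives
\[
U-\varepsilon\,h\circ w-K\le C_\varepsilon|s|^4-\tfrac12c_1\varepsilon\,|w(s)|^{5/6}\quad\text{on }\mathcal D .
\]
Using \eqref{good} as well, and enlarging $C_\varepsilon$, we obtain
\begin{equation}\label{Ysupp}
Y(s)\le C_\varepsilon|s|^4,\qquad \{Y>0\}\subset\{s\notin\mathcal G:\ |z(s)|\le C_\varepsilon|s|^6\}.
\end{equation}

\noindent{\bf Step 4:} \emph{The set $\{Y>0\}\cap\{|s|<r\}$ has area $o(r^2)$.}
Suppose first that $z(s)=z_0+z_1s$. Then $|z_0|=|z(0)|\le|m_0|$ and $|z_1|=\lim_{s\to+\infty}|w(s)|\le|m_1|$. So $|w|\le R_0$ for $|s|\ge1$, and $\{Y>0\}$ lies in the strip $|\re s|<\sigma_0$.

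Otherwise, apply Lemma \ref{AH} to $f(s)=\log|z(s)/(1-s)|$, which is at most $C+\beta|\re s|$ for $\re s<0$. If $\ell\le0$, then $z(s)=O(1+|s|)$ in both half-planes, so $z$ is affine. Hence $\ell>0$. On the half-disc $\{|s|<1,\ \re s<0\}$, the functions $r^{-1}f(rs)$ converge in measure to the positive function $\ell|\re s|$. By \eqref{Ysupp}, they are at most $Cr^{-1}\log r$ for large $r$ wherever $Y(rs)>0$. The set of these $s$ therefore has area tending to zero. The rest of $\{Y>0\}$ lies in the strip $0\le\re s<\sigma_0$. This proves the claim.

\smallskip\noindent{\bf Step 5:} \emph{Conclusion.}
Let $Y^*(r)=\max_{|s|\le r}Y(s)$. Apply the mean value inequality on discs of radius $r$ centred in $\{|s|\le r\}$. By Step 4, $Y^*(r)\le2^{-5}Y^*(2r)$ for all large $r$. Iterating and using \eqref{Ysupp}, we get
\[
Y^*(r)\le2^{-5k}C_\varepsilon(2^kr)^4\longrightarrow0\qquad(k\to\infty).
\]
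Thus $Y=0$, that is, $U\le K+\varepsilon h\circ w$ on $\mathcal D$. Let $\varepsilon\to0$ and recall \eqref{offD}. We find $U\le K$ on $\C$. By Liouville's theorem $\Psi$ is constant, and by \eqref{good} the constant is zero. Equation \eqref{lap} now gives $p_0=p_1=0$.
\end{proof}

\begin{theorem}\label{exact}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item[(i)] For every $T>T_0$, the range of $\mathcal R_T$ is closed and has finite codimension.
\item[(ii)] There is $T_*<\infty$ such that \eqref{lin} is exactly controllable in every time $T\ge T_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $T>T_0$ and put $N=N(\Phi)=\sup_{0\le t\le T}\big(\|p(t)\|+\|p_t(t)\|_{V'}\big)$. The map $\Phi\mapsto(p,p_t)$ is compact from $\X$ into $C([0,T];H\times V')$, by the Arzel\`a--Ascoli theorem. We shall prove
\begin{equation}\label{relaxed}
\|\Phi\|_\X\le C\big(\|\mathcal O_T\Phi\|_{L^2}+N(\Phi)\big).
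\end{equation}

\noindent{\bf Step 1:} \emph{\eqref{relaxed} implies the theorem.}
By \eqref{relaxed} and compactness, $\mathcal O_T$ has closed range and finite-dimensional kernel. Lemma \ref{dual} gives (i). The spaces $\ker\mathcal O_T$ decrease as $T$ increases, and their intersection is zero by Theorem \ref{uc}. Being finite-dimensional, they vanish for all $T$ beyond some $T_*>T_0$. This gives (ii).

\smallskip\noindent{\bf Step 2:} \emph{The case {\rm(H2)(a)}.}
Let $p^0$ solve \eqref{adj} with $a=q=0$ and the same data. By hypothesis and Lemma \ref{dual}, $\|\Phi\|_\X\le C\|p^0_t\|_{L^2((0,T)\times\omega)}$. The difference $d=p-p^0$ has zero data and satisfies
\[
d_{tt}-\Delta d+cd_t=-q(p-p_0)-a\,m_0*(p-p_0).
\]
The right side is $O(N)$ in $L^\infty(0,T;H)$, so the energy estimate gives \eqref{relaxed}.

\smallskip\noindent{\bf Step 3:} \emph{The case {\rm(H2)(b)}: reduction to a closed manifold.}
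Take $\Phi$ real with $\|\Phi\|_\X=1$, and put $D=\|\mathcal O_T\Phi\|_{L^2}+N^{1/2}$. The quantity $D$ is bounded. It suffices to prove $1\le CD$.

The set $F=M\setminus\omega$ is compact and does not meet $\partial M$. Choose a real $\vartheta\in C_c^\infty(M\setminus\partial M)$ equal to $1$ near $F$. Embed $M$ isometrically in a closed manifold $\widetilde M$ of the same dimension, and extend $a,c$ smoothly. If $\partial M=\emptyset$, take $\vartheta=1$ and $\widetilde M=M$.

Let $\chi_1$ be a real smooth function supported in $\omega$ and equal to $1$ near $\operatorname{supp}(1-\vartheta)$. Multiplying \eqref{adj} by $\chi_1^2p$ and integrating gives
\begin{equation}\label{local}
\int_0^T\|\chi_1\nabla p\|^2dt=\int_0^T\|\chi_1p_t\|^2dt+O(N)=O(D^2).
\end{equation}
Hence the time integral of the energy of $(1-\vartheta)p$ is $O(D^2)$. Also, by \eqref{adj} and \eqref{local}, $(\partial_t^2+1-\Delta)((1-\vartheta)p)$ is $O(D)$ in $L^2(0,T;H)$. The energy inequality, averaged in time, yields
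\begin{equation}\label{collar}
\|(1-\vartheta)\Phi\|_\X=O(D).
\end{equation}

On $\widetilde M$ put $\Lambda=(1-\Delta)^{1/2}$ and $v=\vartheta p_t+i\Lambda(\vartheta p)$. Up to the end of the proof, norms and Hermitian products are those of $L^2(\widetilde M)$. We have $\vartheta p_t=(v+\bar v)/2$ and
\begin{equation}\label{half}
v'=i\Lambda v+f,\qquad f=-\tfrac12\big(cv+a\,m_1*v\big)-\tfrac12\big(c\bar v+a\,m_1*\bar v\big)+e,
\end{equation}
where
\[
e=-[\Delta,\vartheta]p-\vartheta\big((q-1)(p-p_0)+a\,m_0*(p-p_0)\big).
\]
By \eqref{local}, $e=O(D)$ in $L^2((0,T)\times\widetilde M)$. Uniformly on $[0,T]$,
\[
\|v\|+\|f\|=O(1),\qquad\|\Lambda^{-1}v\|=O(N).
\]

\noindent{\bf Step 4:} \emph{The functions $v$ and $\bar v$ do not interact.}
Let $P$ be a classical pseudodifferential operator of order zero, and let $r\in[0,T]$. Since $f$ is real, $\bar v'=-i\Lambda\bar v+f$. Consequently
\begin{align*}
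\frac d{dt}\big(P\bar v(t-r),\Lambda^{-1}v(t)\big)={}&-2i\big(P\bar v(t-r),v(t)\big)-i\big([P,\Lambda]\bar v(t-r),\Lambda^{-1}v(t)\big)\\
&+\big(Pf(t-r),\Lambda^{-1}v(t)\big)+\big(\Lambda^{-1}P\bar v(t-r),f(t)\big).
\end{align*}
The last three terms are $O(N)$, and so is the product being differentiated. Integration by parts gives, for $\sigma\ge0$ and uniformly in $r$,
\begin{equation}\label{nonres}
\Big|\int_r^Te^{-2\sigma t}\big(P\bar v(t-r),v(t)\big)dt\Big|\le C_{P,\sigma}N .
\end{equation}
Choose $\chi\in C^\infty(\widetilde M)$ vanishing on $F$ and positive elsewhere. We have $\|\chi v\|^2=2\|\chi\vartheta p_t\|^2-\re(\chi^2\bar v,v)$. Thus \eqref{nonres} implies
\begin{equation}\label{obs}
\int_0^T\|\chi v\|^2dt=O(D).
\end{equation}

\noindent{\bf Step 5:} \emph{A discounted Gramian.}
Let $\rho\mapsto\rho_t$ be the geodesic flow on $S^*\widetilde M$, and let $\mathsf H$ be its generator. We orient it so that $i[P,\Lambda]$ has principal symbol $\mathsf Hg$ whenever $P$ has order zero and principal symbol $g$. Put $2K_0=\|c\|_\infty+\|a\|_\infty|m_1|$. For $\sigma>0$ define
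\[
g(\rho)=\int_0^{T_0}e^{-2(\sigma+K_0)t}\chi^2(\rho_t)\,dt .
\]
Every geodesic of length $T_0$ leaves $F$. By compactness there are $c_0,C_0>0$, independent of $\sigma$, for which the first relation below holds. The second follows by integration by parts:
\begin{equation}\label{symbol}
c_0e^{-2(\sigma+K_0)T_0}\le g\le C_0,\qquad \mathsf Hg\ge2(\sigma+K_0)g-\chi^2 .
\end{equation}
Let $S$ have order zero and principal symbol $\sqrt g$. Put $G=S^*S$ and $E(t)=e^{-2\sigma t}\|Sv(t)\|^2$. By \eqref{half},
\[
E'=e^{-2\sigma t}\Big[\big((i[G,\Lambda]-2\sigma G)v,v\big)+2\re(Sf,Sv)\Big].
\]
We use the sharp G\aa rding inequality \cite[Vol.~III, Theorem 18.1.14]{Hor}: a classical operator $P$ of order zero with nonnegative principal symbol satisfies $\re(Pv,v)\ge-C\|v\|^2_{H^{-1/2}}$. Here $\|v\|^2_{H^{-1/2}}=O(N)$. So \eqref{symbol} gives
\begin{equation}\label{Eprime}
E'\ge2K_0E-\|\chi v\|^2+2e^{-2\sigma t}\re(Sf,Sv)-C_\sigma N .
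\end{equation}

Insert the expression for $f$ and integrate over $(0,T)$. The term $e$ contributes at most $C_\sigma D$. The terms with $\bar v$ contribute at most $C_\sigma N$, by \eqref{nonres} with $P=Gc$, and with $P=Ga$ integrated against $m_1$. In the terms with $v$, the commutators $[S,c]$ and $[S,a]$ have order $-1$ and contribute at most $C_\sigma N$. Since $e^{-\sigma r}\le1$ for $r\ge0$, Young's inequality gives
\[
\int_0^Te^{-2\sigma t}\|m_1*Sv\|^2dt\le|m_1|^2\int_0^TE\,dt .
\]
Altogether,
\[
\int_0^T2e^{-2\sigma t}\re(Sf,Sv)\,dt\ge-2K_0\int_0^TE\,dt-C_\sigma D .
\]
With \eqref{obs} and \eqref{Eprime}, this proves $E(0)\le E(T)+C_\sigma D$.

Apply G\aa rding's inequality to the two bounds for $g$ in \eqref{symbol}. We obtain
\[
c_0e^{-2(\sigma+K_0)T_0}\|v(0)\|^2\le C_0e^{-2\sigma T}\|v(T)\|^2+C_\sigma D .
\]
The bound for $\|v(T)\|$ does not depend on $\sigma$. Moreover $\|v(0)\|=\|\vartheta\Phi\|_\X$. Together with \eqref{collar}, this gives
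\[
1\le Ce^{-2\sigma(T-T_0)}+C_\sigma D,
\]
with $C$ independent of $\sigma$. Since $T>T_0$, a large $\sigma$ gives $1\le C'D$, as required.
\end{proof}

\begin{rem}
Suppose also that the equation with $a=0$ is exactly controllable in a given time $T>T_0$, and replace $a$ by $\alpha a$. Then exact controllability holds in that same time for all real $\alpha$ outside a discrete set. Indeed, $\mathcal O_T(\alpha)$ is entire in $\alpha$, by successive approximation. The family $\mathcal O_T(\bar\alpha)^*\mathcal O_T(\alpha)$ is Fredholm in a connected neighbourhood of $\R$, by (i), and it is invertible at $0$. The analytic Fredholm theorem applies.
\end{rem}

We now turn to \eqref{sys}. The use of Schauder's theorem for semilinear wave equations is classical; see \cite{Zua}.

\begin{theorem}\label{total}
Assume {\rm(H1)--(H4)}, and let $T_*$ be given by Theorem \ref{exact}. If $\theta_{j+1}-\lambda_j\ge T_*$ for $j=0,\dots,n$, then \eqref{sys} is totally controllable on $J$. The time $T_*$ does not depend on $\eta$, $\nu$, $\nu_j$, $\phi$ or the targets.
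\end{theorem}

\begin{proof}
Fix $\zeta=(\zeta_0,\dots,\zeta_n)$. Let $\Gamma_j$ be a bounded linear right inverse of $\mathcal R_{\theta_{j+1}-\lambda_j}$.

\smallskip\noindent{\bf Step 1:} \emph{The control for a given source.}
For $f\in L^2(J;H)$ and $\xi\in\X$ we construct a trajectory $\varkappa[f,\xi]$. It equals $\phi$ on $[-\beta,0)$, $\phi(0)+\xi$ at $0$, and $\nu_j(\cdot,\zeta_{j-1})$ on $(\theta_j,\lambda_j]$.

Suppose it has been defined up to $\lambda_j$. Let $\varkappa^0$ be its continuation under $\varkappa'=A\varkappa+L\varkappa_t+(0,f)$. On $(\lambda_j,\theta_{j+1}]$ apply the control
\[
u(\lambda_j+\cdot)=\Gamma_j\big(\zeta_j-\varkappa^0(\theta_{j+1})\big),
\]
and let $\varkappa[f,\xi]$ be the resulting solution. Its difference from $\varkappa^0$ has zero history at time $\lambda_j$. Hence $\varkappa[f,\xi](\theta_{j+1})=\zeta_j$. Put $u=0$ on the impulse intervals.

\smallskip\noindent{\bf Step 2:} \emph{Compactness.}
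The map $(f,\xi)\mapsto\varkappa[f,\xi]$ is affine and continuous for the supremum norm. Write its first component as $y^*+\mathcal K(f,\xi)$, with $\mathcal K$ linear. The function $\mathcal K(f,\xi)$ vanishes on $[-\beta,0)$ and on the impulse intervals. On each remaining interval it is bounded in $C(V)\cap C^1(H)$ by $C(\|f\|_{L^2(J;H)}+\|\xi\|_\X)$. Therefore $\mathcal K$ is compact with values in $\mathcal Y$.

\smallskip\noindent{\bf Step 3:} \emph{The fixed point.}
By (H3), the map $y\mapsto y^*+\mathcal K(\eta(y),\nu(y,\zeta))$ is continuous and compact on $\mathcal Y$, and it maps a sufficiently large closed ball into itself. It has a fixed point $y$ by Schauder's theorem. The trajectory $\varkappa[\eta(y),\nu(y,\zeta)]$ has first component $y$ and takes the value $\zeta_j$ at $\theta_{j+1}$. It thus satisfies the impulse conditions and the nonlocal condition, and it is the required mild solution.
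\end{proof}

\begin{rem}
The proof gives no explicit value of $T_*$. The common real profile $a$ is essential to Step 1 of Theorem \ref{uc}, and we do not treat several delays with unrelated profiles. Exact controllability with a delayed velocity and rays that reflect outside $\omega$ is also left open.
\end{rem}

\section{Total Controllability of an Integro-Differential Equation}\label{integro}

In \cite{KSAD}, a convolution term is admitted under a contraction condition involving the $L^1$ norm of its kernel. The results of \cite{Kim,Pan} need no such condition, but their kernels do not depend on $x$. Here we consider
\begin{equation}\label{mem}
y_{tt}-\Delta y+a(x)\int_0^t\kappa(t-r)\,y(r)\,dr=\mathbf 1_\omega u .
\end{equation}
If $\kappa$ is real, integrable and supported in $[0,\beta]$, this is \eqref{lin} with $c=q=0$, $m_0=\kappa\,dr$, $m_1=0$ and zero history. Under (H1) and (H2)(a), Theorems \ref{exact} and \ref{total} apply whatever the size of $\kappa$. The next result shows that both the bounded support and the dependence of $T_*$ on the kernel are needed.

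\begin{theorem}\label{counter}
Let $M=[-2,2]$, $\omega=(-2,-1)$ and $a=\mathbf 1_{(0,2)}$. Let $\gamma\in C_c^\infty(-1,1)$ be real, with $\gamma(0)=1$. There is a real, exponentially bounded $\kappa\in C^\infty[0,\infty)$ such that every solution of \eqref{mem} starting from rest satisfies
\begin{equation}\label{invariant}
\int_{-1}^1\big(y_t+y_x\big)(t,x)\,\gamma(x)\,dx=0\qquad\text{for all }t\ge0,
\end{equation}
whatever the control. Moreover, for every $T>0$ there is a smooth compactly supported kernel for which \eqref{mem} is not approximately controllable in any time $t\le T$.
\end{theorem}

In this geometry the wave equation without memory is exactly controllable in every time larger than $6$, so (H2)(a) holds.

\begin{proof}
{\bf Step 1:} \emph{An equation for the kernel.}
Define
\[
g_-(s)=\int_{-1}^0e^{sx}\gamma\,dx,\qquad g_+(s)=\int_0^1e^{-sx}\gamma\,dx,\qquad g(s)=\int_{-1}^1e^{sx}\gamma\,dx .
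\]
For $\re s\ge1$ and every $k$, integration by parts gives
\[
g_\pm(s)=s^{-1}+O(|s|^{-2}),\qquad g_-'(s)=O(|s|^{-2}),\qquad |g(s)|\le C_ke^{\re s}|s|^{-k}.
\]
For large $\re s$ and $|\delta|\le1$, put $\mu=s+\delta$ and
\[
\Theta_s(\delta)=-(s+\mu)\,e^{-4\mu}\,\frac{g(\mu)+g_-(s)-g_-(\mu)}{g_-(s)+g_+(\mu)} .
\]
The denominator has modulus at least $1/|s|$. Hence
\[
|\Theta_s(\delta)|\le C_k|s|^{-k}+Ce^{-4\re s}|\delta| .
\]
Fix $\sigma$ so large that, for $\re s>\sigma$, the last coefficient is at most $1/2$ and $|\Theta_s|<1$ on the closed unit disc. By Rouch\'e's theorem, the equation $\delta=\Theta_s(\delta)$ has exactly one root $\delta(s)$ in that disc, and it is simple. The root is holomorphic in $s$, satisfies $\delta(\bar s)=\overline{\delta(s)}$, and is $O(|s|^{-k})$ for every $k$. By Laplace inversion,
\[
\widehat\kappa(s):=\delta(s)\big(2s+\delta(s)\big)
\]
is the transform of a real, smooth, exponentially bounded function $\kappa$ on $[0,\infty)$. With $\mu=s+\delta(s)$ we have $\mu^2=s^2+\widehat\kappa(s)$.

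\smallskip\noindent{\bf Step 2:} \emph{The identity \eqref{invariant}.}
By causality, we may assume that $u$ has compact support in time. For large real $s$, the transform $\widehat y$ solves $\widehat y''=(s^2+a\widehat\kappa)\widehat y$ on $(-1,2)$ and vanishes at $2$. It is thus a multiple of the $C^1$ solution $e$ that equals $e^{-\mu x}-e^{-\mu(4-x)}$ on $[0,2]$. We have
\[
se+e'=
\begin{cases}
(s-\mu)e^{-\mu x}-(s+\mu)e^{-\mu(4-x)},&0\le x\le2,\\
\big[(s-\mu)-(s+\mu)e^{-4\mu}\big]e^{sx},&-1\le x\le0 .
\end{cases}
\]
The second line follows from continuity at $0$ and from $(se+e')'=s(se+e')$ for $x<0$. Since $g_+(-\mu)=g(\mu)-g_-(\mu)$,
\[
\int_{-1}^1(se+e')\gamma\,dx=-\delta\big[g_-(s)+g_+(\mu)\big]-(s+\mu)e^{-4\mu}\big[g(\mu)+g_-(s)-g_-(\mu)\big].
\]
This vanishes because $\delta=\Theta_s(\delta)$. So the Laplace transform of the left side of \eqref{invariant} is zero, which proves \eqref{invariant}.

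\smallskip\noindent{\bf Step 3:} \emph{Truncation.}
Multiply $\kappa$ by a smooth compactly supported function equal to $1$ on $[0,T]$. This does not change the solutions on $[0,T]$. Up to time $T$, the states reachable from rest therefore lie in a closed hyperplane.
\end{proof}

\section{Application}\label{appl}

\begin{Ex}
Let $\Omega\subset\R^d$ be a bounded connected domain with smooth boundary. On the intervals $(\lambda_j,\theta_{j+1}]$ consider
\begin{equation}\label{example}
y_{tt}-\Delta y+\mathcal P(y)=\mathbf 1_\omega u+\eta(y),\qquad y|_{\partial\Omega}=0 .
\end{equation}
Take a bounded piecewise continuous history and, following the example in \cite{KSAD},
\[
\nu_j(t,\xi)=t\,\xi,\qquad \varkappa(0)=\phi(0)+\sum_{j=1}^{n+1}\alpha_j\varkappa(\theta_j).
\]
The real numbers $\alpha_j$ are arbitrary.
\end{Ex}

Condition (H4) holds. The nonlocal term does not depend on the argument $y$ of $\nu$, so it satisfies (H3).

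\begin{itemize}
\item[\textbf{Case 1:}] Let
\[
\mathcal P(y)=a(x)\,y(t-\beta),\qquad \eta(y)=k_0\sin y(t-\beta),
\]
with any real $a\in L^\infty(\Omega)$, any $\beta>0$ and any $k_0\in\R$. Suppose that $\omega$ satisfies the hypotheses of \cite{BLR} recalled in Section \ref{pre}. Then (H1) and (H2)(a) hold with $m_0$ the unit mass at $\beta$. The map $\eta$ is continuous and bounded, so (H3) holds.

\item[\textbf{Case 2:}] Let
\[
\mathcal P(y)=c(x)\,y_t+a(x)\,y_t(t-\beta),\qquad \eta(y)=\int_0^t\kappa(t-r)\,\varrho\big(y(r-\beta)\big)\,dr .
\]
Here $a,c\in C^\infty(\overline\Omega)$ are real, $\kappa\in L^1(0,b)$, and $\varrho:\R\to\R$ is continuous with $\varrho(\xi)=o(|\xi|)$ at infinity. The linear part is the internal delayed damping model of \cite{NP}, with no relation required between $a$ and $c$. Let $\omega$ be any open neighbourhood of $\partial\Omega$ in $\overline\Omega$. Then (H1) and (H2)(b) hold with $m_1$ the unit mass at $\beta$ and any $T_0>\operatorname{diam}\Omega$. Condition (H3) follows from the continuity of superposition operators on $L^2$ and Young's inequality.
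\end{itemize}

In both cases, Theorem \ref{total} gives a time $T_*$, depending only on $\Omega$, $\omega$ and $\mathcal P$, such that \eqref{example} is totally controllable whenever every interval of free evolution has length at least $T_*$.

\end{document}
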